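\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,mathrsfs,enumerate}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\FML}{\mathsf{FML}}
\newcommand{\ML}{\mathsf{ML}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{The Cost of Lindstr\"om Maximality for Fitting's Modal Logic over a Finite Heyting Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Lindstr\"om Maximality}
\institute{}
\maketitle

\begin{abstract}
Das proved that every compact, strongly bisimulation-invariant extension of Fitting's modal logic with exact truth tests that has the Tarski Union Property translates back into that logic. We show that, over every nontrivial finite Heyting algebra, the translation can require exponential formula size, even if arbitrary connectives are added to the base logic. The bound comes from a classification. Take the logics with $\Box$, tests and truth constants over finite Heyting algebras $H$ and $L$, and compare them on two-valued Kripke models, where they are equally expressive. The cost of translating the first into the second is either polynomial or exponential, and it is decidable which. If Heyting polynomials are admitted as connectives, the cost is polynomial exactly when $H$ embeds into $L$ as an implicative semilattice. It follows that succinctness determines the algebra up to isomorphism.
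\end{abstract}

\section{Introduction}
\label{sec:introduction}

In Fitting's modal logic, formulas take values in a finite Heyting algebra $L$ and $\Box$ is a meet over successors~\cite{fitting1,fitting2}. Fitting's language names the elements of $L$ by truth constants. Maruyama's language $\FML_L$ uses exact truth tests instead: $T_\ell\varphi$ is $1$ where $\varphi$ has value $\ell$, and $0$ elsewhere~\cite{maruyama}.

Badia and Olkhovikov obtained a Lindstr\"om theorem for modal logic over a finite MTL-chain~\cite{bo}. Das~\cite{das} proved one for $\FML_L$ on crisp frames, with no assumption of linearity. If an abstract extension is compact, has the Tarski Union Property and is strongly invariant under bisimulation, then each of its formulas has a $1$-equivalent in $\FML_L$. The proof uses compactness and gives no bound on the size of the equivalent. Translations of finitely valued modal logics into classical modal logic are also known~\cite{bcn}. Results of this kind suggest that the choice of truth values matters little.

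Formula size is a finer measure. Exponential gaps between equally expressive two-valued modal languages were proved in~\cite{french,ditmarsch}, and Schnoor showed that varying the modal operators produces arbitrarily complex succinctness relations~\cite{schnoor}. The closest work is that of Berkholz, Kuske and Schwarz~\cite{bks}, who keep the modality fixed and vary the connectives. They prove that the finite complete Boolean bases give exactly two succinctness classes, those of the De Morgan basis without and with bi-implication. Pfau proves the gap between these for reflexive transitive models as well~\cite{pfau}. These results leave open what happens when the algebra of truth values varies.

The purpose of this paper is to answer that question for finite Heyting algebras, and to deduce that Das's theorem has no efficient version. Write $\FML^c_L$ for the logic with both tests and constants. The gain from having both is visible in the formula $T_c\Box(\alpha\vee(c\wedge p))$, where $0<c<1$ and $\alpha,p$ are two-valued. It says that $\alpha$ fails at some successor, but only at successors satisfying $p$, and it mentions $\alpha$ once.

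We compare different algebras on two-valued models and measure formulas as trees. We first prove that, whatever connectives are added to $\FML^c_L$, translating $\FML^c_H$ into the resulting logic has either polynomial cost or cost $2^{\Theta(n)}$. For finitely many connectives the alternative is decidable (Theorem~\ref{thm:dichotomy}). Our main theorem locates the boundary in two cases (Theorem~\ref{thm:main}). If the added connectives are the Heyting polynomials, the cost is polynomial exactly when there is an injection $H\to L$ preserving $\wedge$ and $\to$. If all operations on $L$ are added, the condition is an injection preserving $\wedge$.

Thus non-isomorphic algebras always give different succinctness classes, and the logic $\FML^c_H$ of a non-linear algebra is exponentially more succinct than modal logic over any finite chain. In contrast, the Heyting connectives with only the tests, or only the constants, stay in the class of classical modal logic. For Das's theorem the consequence is an exponential lower bound over every algebra, which no additional connectives remove. If $|L|\geq3$, merely eliminating truth constants costs $2^{\Theta(n)}$ (Theorem~\ref{thm:cost}).

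Section~\ref{sec:base} fixes the logics and gives the general upper bound. Section~\ref{sec:codes} introduces codes and derives polynomial translations from them. Section~\ref{sec:lower} constructs the hard formulas. Section~\ref{sec:embeddings} extracts embeddings from codes, and Section~\ref{sec:cost} returns to Lindstr\"om maximality. The last section lists what remains open.

\section{Fitting's modal logic over a basis}
\label{sec:base}

Throughout, $H$ and $L$ are finite Heyting algebras with $0\neq1$, and $x\leftrightarrow y$ abbreviates $(x\to y)\wedge(y\to x)$. For a set $F$ of finitary operations on $L$, the formulas of $\ML(F)$ are
\[
\varphi::=p\mid f(\varphi_1,\dots,\varphi_r)\mid\Box\varphi,\qquad f\in F.
\]
An $L$-valued model $M=(W,R,V)$ has $R\subseteq W\times W$ and gives each variable a value in $L$ at each point. Connectives act pointwise, and $\val{\Box\varphi}(w)=\bigwedge_{wRv}\val{\varphi}(v)$. We write $|\varphi|$ for the number of nodes in the syntax tree of $\varphi$, and $\#\varphi$ for the number of occurrences of $\Box$. We use four logics.
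\begin{enumerate}[(i)]
\item $\FML_L$ has the connectives $\wedge,\vee,\to,0,1$ and $T_\ell$ $(\ell\in L)$.
\item $\FML^c_L$ has in addition a constant for each element of $L$.
\item $\FML^+_L$ has in addition a connective for each \emph{Heyting polynomial}, that is, each operation built from $\wedge,\vee,\to$ and constants.
\item $\FML^*_L$ has a connective for each finitary operation on $L$.
\end{enumerate}
A \emph{basis} on $L$ is a set of operations containing the connectives of $\FML^c_L$. We write $\ML$ for classical modal logic with $\wedge,\vee,\to,0,1,\Box$.

\subsection{Translations and size}

A model is \emph{classical} if all variables take values in $\{0,1\}$. Such a model interprets formulas over every algebra. A formula $\psi$ \emph{translates} $\alpha$ if the two have value $1$ at the same points of all classical models.

\begin{defn}
For logics $\mathsf A$ and $\mathsf B$, write $\mathsf A\preceq\mathsf B$ if every $\alpha\in\mathsf A$ has a translation in $\mathsf B$ of size polynomial in $|\alpha|$. There is an \emph{exponential gap} from $\mathsf A$ to $\mathsf B$ if there are formulas $\alpha_n\in\mathsf A$ of size $O(n)$, in a fixed finite set of variables, such that every translation $\psi\in\mathsf B$ of $\alpha_n$ has $\#\psi\geq2^n$.
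\end{defn}

Implied constants and degrees may depend on the algebras and the basis.

\subsection{Translations into classical modal logic}

The following translation is essentially Fitting's reading of truth values as sets of experts~\cite{fitting2}; see also~\cite{bcn}. We record its size.

\begin{prop}
\label{prop:classical}
\begin{enumerate}[(i)]
\item For $\varphi\in\FML^c_L$ and $\ell\in L$, some $\FML_L$-formula of size $2^{O(|\varphi|)}$ has value $1$ at exactly those points of $L$-valued models where $\varphi$ has value $\ell$.
\item Every $\varphi\in\FML^c_L$ has a translation in $\ML$ of size $2^{O(|\varphi|)}$.
\item If $\varphi\in\FML^c_L$ contains no tests, it has a translation in $\ML$ of polynomial size. If $\varphi\in\FML_L$, it has one of size $O(|\varphi|)$ with at most $\#\varphi$ boxes.
\end{enumerate}
\end{prop}

\begin{proof}
Let $j,j'$ range over the join-irreducible elements of $L$. We define a two-valued formula $\varphi^j$ expressing $j\leq\val\varphi$. Put $p^j=\bigvee_{\ell\geq j}T_\ell p$, send constants to $0$ or $1$, let $(\cdot)^j$ commute with $\wedge,\vee,\Box$, and put
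\[
(\varphi\to\psi)^j=\bigwedge_{j'\leq j}(\varphi^{j'}\to\psi^{j'}),\qquad
(T_\ell\varphi)^j=\bigwedge_{j'\leq\ell}\varphi^{j'}\wedge\bigwedge_{j'\nleq\ell}(\varphi^{j'}\to0).
\]
The formula $(T_\ell\varphi)^j$ proves (i). On classical models we may take $p^j=p$, which gives (ii).

If $\varphi$ has no tests, the superscripts weakly decrease along each branch. A weakly decreasing sequence is determined by the multiplicities of its entries. Each node of $\varphi$ is therefore copied at most $(|\varphi|+1)^{|L|}$ times. Finally, an $\FML_L$-formula takes only the values $0,1$ on classical models. There $T_1\psi$, $T_0\psi$ and the other tests can be replaced by $\psi$, $\psi\to0$ and $0$, respectively.
\qed
\end{proof}

\section{Codes and polynomial translations}
\label{sec:codes}

In this section and the next, fix $H$, $L$ and a basis $F$ on $L$. A short translation must follow a branch of an $H$-valued formula without repeatedly copying what it has built so far. It may represent one value of $H$ by several values of $L$, and it may change the representation along the way. The next definitions allow for both.

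A \emph{letter} is one of the following operations $t(x,u)$ on $H$:
\[
x\vee u,\qquad u\to x,\qquad x\to u,\qquad u\vee T_hx\quad(h\in H).
\]
By inspection, every letter $t$ has this property:
\begin{equation}
\label{eq:onto}
t\text{ is onto }H,\text{ and for each }c\in H\text{ there is }x\text{ with }t(x,c)=1.
\end{equation}

A \emph{basic family} is a family $(f_c)_{c\in H}$ of maps $L\to L$ of the form
\[
f_c(x)=f\bigl(\lambda_1(c),\dots,\lambda_{i-1}(c),x,\lambda_{i+1}(c),\dots,\lambda_r(c)\bigr),
\]
where $f\in F$ and the $\lambda$'s are arbitrary maps $H\to L$. The connective $f$ and the position $i$ do not depend on $c$. An \emph{$F$-family} is a finite, possibly empty, composite of basic families, composed separately for each $c$. Every family of constant maps is an $F$-family, since it can be written as $x\mapsto(x\wedge0)\vee\lambda(c)$.

\begin{defn}
A \emph{code} is a relation $E\subseteq L\times H$ that is closed under componentwise binary meets and projects onto $H$. It is \emph{faithful} if $(x,h),(x,h')\in E$ implies $h=h'$. For codes $E,E'$ and a letter $t$, write $E\xrightarrow{t}E'$ if some $F$-family satisfies
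\[
(x,h)\in E\ \Longrightarrow\ \bigl(f_c(x),t(h,c)\bigr)\in E'\qquad(c\in H).
\]
A word $t_1\cdots t_k$ of letters, $k\geq0$, is \emph{simulable} if there are codes $E_0\xrightarrow{t_1}\cdots\xrightarrow{t_k}E_k$ with $E_k$ faithful.
\end{defn}

The idea of copying only the smaller arguments of a connective, used in the next proof, is taken from~\cite{bks}.

\begin{prop}[Polynomial translation]
\label{prop:upper}
If every word is simulable, then $\FML^c_H\preceq\ML(F)$.
\end{prop}

\begin{proof}
All models in this proof are classical. For $\alpha\in\FML^c_H$ and $\lambda:H\to L$, we construct by recursion a formula $\alpha^\lambda\in\ML(F)$ with $\val{\alpha^\lambda}=\lambda\circ\val\alpha$. This suffices, since $\lambda$ may be the characteristic function of $\{1\}$. For a constant $h$ take $\lambda(h)$, and for a variable $p$ take $(p\wedge\lambda(1))\vee(T_0p\wedge\lambda(0))$.

Say that $\psi$ \emph{tracks} $\gamma$ in $E$ if $(\val\psi(w),\val\gamma(w))\in E$ at every point $w$ of every model. For each code $E$, fix $\sigma_E:H\to L$ with $(\sigma_E(h),h)\in E$ for all $h$. Then $\beta^{\sigma_E}$ tracks $\beta$ in $E$. If $\psi$ tracks $\gamma$ in $E$, the following hold.
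\begin{enumerate}[(a)]
\item $\sigma_E(1)\wedge\Box\psi$ tracks $\Box\gamma$ in $E$. The constant takes care of points without successors.
\item $\psi\wedge\beta^{\sigma_E}$ tracks $\gamma\wedge\beta$ in $E$.
\item If $E\xrightarrow{t}E'$, then $t(\gamma,\beta)$ is tracked in $E'$ by the formula obtained from a witnessing $F$-family by putting $\psi$ for $x$ and $\beta^{\lambda}$ for each parameter $\lambda(c)$.
\end{enumerate}
Each rule uses $\psi$ once. There are finitely many triples $(E,t,E')$, and we fix one witness for each. So each rule adds a bounded number of symbols and of formulas $\beta^\lambda$.

Let $|\alpha|=n>1$. Descend from the root of $\alpha$ to a leaf, always entering a largest argument. The arguments $\beta_1,\dots,\beta_r$ passed on the way satisfy $|\beta_i|\leq n/2$ and $\sum_i|\beta_i|\leq n$. Read from the leaf upwards, each node of this branch is a box, a conjunction or a letter, where $T_h\gamma$ is read as $0\vee T_h\gamma$. Choose codes $E_0,\dots,E_k$ simulating the word formed by these letters. Start by tracking the leaf in $E_0$ and apply (a)--(c). This gives a formula $\psi$ that tracks $\alpha$ in the faithful code $E_k$. Put
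\[
\alpha^\lambda=\bigvee_{(x,h)\in E_k}\bigl(T_x\psi\wedge\lambda(h)\bigr).
\]

Let $s(\alpha)=\max_\lambda|\alpha^\lambda|$. For a constant $K\geq1$ we have $s(\alpha)\leq K(n+\sum_is(\beta_i))$, also when $n=1$. Choose $d$ with $2^{d-1}\geq2K$. Then $s(\alpha)\leq2Kn^d$ by induction, because
\[
\sum_is(\beta_i)\leq2K\sum_i|\beta_i|^d\leq2Kn(n/2)^{d-1}\leq n^d.
\]
This is the required bound.
\qed
\end{proof}

\section{Exponential lower bounds}
\label{sec:lower}

Suppose now that some word $t_2\cdots t_k$, with $k\geq1$, is not simulable. We turn it into a finite layered graph that doubles the number of boxes needed to tell two points apart. Put $N=k+3$ and
\[
t_1=x\vee u,\qquad t_{k+1}=T_1(x\to u),\qquad t_{k+2}=x\to u,\qquad t_N=x\vee u.
\]
For a map $\mu$ into a finite lattice, write $\mu[S]=\bigwedge_{w\in S}\mu(w)$.

The graph has layers $W_0,\dots,W_N$. Each point $w$ has a \emph{label} in $H$ and a \emph{value} $\nu(w)\in H$. A subset of $W_i$ is \emph{full} if every label occurring in $W_i$ occurs in it. The layer $W_0=\{a,b\}$ has two points, both labelled $0$, with $\nu(a)=1$ and $\nu(b)=0$. A point of $W_{i+1}$ is a pair $(c,S)$ with $c\in H$ and $S\subseteq W_i$ full. Its label is $c$, its set of successors is $S$, and
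\[
\nu(c,S)=t_{i+1}(\nu[S],c).
\]
For $i\leq k$, the layer $W_{i+1}$ consists of all such pairs.

Let $Y_i=\{w\in W_i:\nu(w)=1\}$. For $1\leq i\leq k$,
\begin{equation}
\label{eq:full}
Y_i\text{ is full, and each }h\in H\text{ equals }\nu[S]\text{ for some full }S\subseteq W_i.
\end{equation}
To see this, it suffices that $Y_i$ is full and $\nu$ maps $W_i$ onto $H$, since we can then take $S=Y_i\cup\{w\}$. For $i=1$ use the points $(c,\{a\})$ and $(c,\{b\})$. The induction step follows from~\eqref{eq:onto}.

By~\eqref{eq:full} for $h=0$, the set $Y=Y_{k+1}$ is full. By~\eqref{eq:full} for $h=1$, the set $Z=W_{k+1}\setminus Y$ is nonempty. Its points have value $0$. The layer $W_{k+2}$ consists of the points
\[
o=(0,Y),\qquad o_z=(0,Y\cup\{z\})\quad(z\in Z),
\]
so that $\nu(o)=0$ and $\nu(o_z)=1$. The layer $W_N$ consists of
\[
a'=(0,W_{k+2}\setminus\{o\}),\qquad b'=(0,W_{k+2}),
\]
so that $\nu(a')=1$ and $\nu(b')=0$.

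A \emph{run of length $i$} is a map $\rho:W_0\cup\dots\cup W_i\to L$ such that, for each $l<i$, some $F$-family $(f^l_c)$ satisfies $\rho(c,S)=f^l_c(\rho[S])$ on $W_{l+1}$. The values on $W_0$ are arbitrary.

\begin{lem}[Collision]
\label{lem:collision}
Every run of length $N$ satisfies $\rho(a')=\rho(b')$.
\end{lem}

\begin{proof}
For $1\leq i\leq k$ put
\[
E_i=\{(\rho[S],\nu[S]):S\subseteq W_i\text{ full}\}.
\]
Full sets are closed under unions, so $E_i$ is a code by~\eqref{eq:full}. For $i<k$, the full sets $Y_{i+1}\cup\{(c,S)\}$ show that the $F$-family $x\mapsto\rho[Y_{i+1}]\wedge f^i_c(x)$ witnesses $E_i\xrightarrow{t_{i+1}}E_{i+1}$. As $t_2\cdots t_k$ is not simulable, $E_k$ is not faithful.

Hence there are full $S,S'\subseteq W_k$ with $\rho[S]=\rho[S']$ and $\nu[S']\nleq\nu[S]$. Put $c=\nu[S]$, $y=(c,S)$ and $z=(c,S')$. Then $y\in Y$, $z\in Z$ and $\rho(y)=\rho(z)$. It follows that $\rho[Y]=\rho[Y\cup\{z\}]$, so $\rho(o)=\rho(o_z)$. Therefore $\rho[W_{k+2}\setminus\{o\}]=\rho[W_{k+2}]$, and $\rho(a')=\rho(b')$.
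\qed
\end{proof}

\begin{prop}[Doubling]
\label{prop:lower}
If some word is not simulable, there is an exponential gap from $\FML^c_H$ to $\ML(F)$.
\end{prop}

\begin{proof}
Let $M_0$ have two points $a_0,b_0$, both labelled $0$, and the single edge from $b_0$ to $a_0$. Obtain $M_{n+1}$ from $M_n$ by attaching a fresh copy of the graph above, with $a,b$ identified with $a_n,b_n$. Call the copies of $a',b'$ by the names $a_{n+1},b_{n+1}$. Old points get no new successors. For $h\in H$, let the variable $p_h$ be true exactly at the points labelled $h$, and let all other variables be false. Then $M_n$ is classical, and the value of $U=\bigvee_{h\in H}(h\wedge p_h)$ at a point is its label. Define
\[
\alpha_0=\Box0,\qquad
\alpha_{n+1}=t_N\bigl(\Box\,t_{N-1}(\cdots\Box\,t_1(\Box\alpha_n,U)\cdots,U),U\bigr).
\]
Each $t_i$ mentions $x$ once, so $|\alpha_n|=O(n)$. By the definition of $\nu$, the formula $\alpha_n$ has value $1$ at $a_n$ and $0$ at $b_n$. It remains to prove, for $\psi\in\ML(F)$,
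\begin{equation}
\label{eq:claim}
\#\psi<2^n\ \Longrightarrow\ \val\psi(a_n)=\val\psi(b_n).
\end{equation}

For $n=0$ this holds because $a_0$ and $b_0$ have the same label. Assume~\eqref{eq:claim} for $n$, and consider the last copy $W_0,\dots,W_N$ in $M_{n+1}$. We show by induction on $i$ that, for all $\chi\in\ML(F)$:
\begin{enumerate}[(a)]
\item if $\#\chi<2^n$, the value of $\chi$ on $W_i$ depends only on the label;
\item if $\#\chi<2^{n+1}$, then $\val\chi$ agrees on $W_i$ with some run of length $i$.
\end{enumerate}
For $i=0$, (a) is~\eqref{eq:claim} and (b) is trivial.

For the step, let $\Box\chi_1,\dots,\Box\chi_r$ be the outermost occurrences of boxed subformulas in $\chi$, with $\#\chi_1$ largest. If $\#\chi_l<2^n$, then $\Box\chi_l$ is constant on $W_{i+1}$, by (a) for $i$ and because successor sets are full. The values of variables depend only on labels. This proves (a).

In (b), if $r=0$, extend any run of length $i$ by a family of constant maps. Otherwise $\#\chi_l<2^n$ for all $l\geq2$. Consider the branch from the occurrence $\Box\chi_1$ to the root of $\chi$. On $W_{i+1}$, the value of every argument off this branch depends only on the label. So the connectives on the branch compose to an $F$-family with
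\[
\val\chi(c,S)=f_c\bigl(\val{\chi_1}[S]\bigr).
\]
Applying (b) for $i$ to $\chi_1$ completes the step.

Now (b) for $i=N$ and Lemma~\ref{lem:collision} give~\eqref{eq:claim} for $n+1$.
\qed
\end{proof}

\begin{thm}[Dichotomy]
\label{thm:dichotomy}
Let $H,L$ be finite Heyting algebras and $F$ a basis on $L$. If every word is simulable, then $\FML^c_H\preceq\ML(F)$. Otherwise there is an exponential gap, and the worst-case size of a shortest translation of a formula of size at most $n$ is $2^{\Theta(n)}$. Given $H$, $L$ and a finite $F$, it is decidable which case holds.
\end{thm}

\begin{proof}
The bounds are Propositions~\ref{prop:upper}, \ref{prop:lower} and~\ref{prop:classical}(ii). For finite $F$, the $F$-families form a computable submonoid of the finite monoid $(L^L)^H$. So we can construct the nondeterministic automaton whose states are the codes, with transitions $E\xrightarrow{t}E'$, all states initial, and the faithful codes accepting. It accepts the simulable words, and universality of finite automata is decidable.
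\qed
\end{proof}

\section{Implicative embeddings}
\label{sec:embeddings}

A \emph{$\wedge$-embedding} is an injection preserving binary meets. A \emph{$(\wedge,\to)$-embedding} also preserves $\to$, and hence $1$. Neither has to preserve $0$ or $\vee$.

Let $P$ be the set of meet-irreducible elements $m\neq1$ of $H$. We use the following standard facts. Every $h$ is the meet of the $m\in P$ above it. If $h\wedge h'\leq m$, then $h\leq m$ or $h'\leq m$. Hence there is a least element $j_m$ not below $m$, and $h\to m=m$ whenever $h\nleq m$. Below, $m$ and $n$ range over $P$.

\begin{lem}
\label{lem:section}
Let $E$ be a code, and choose pairs $(y_m,1),(z_m,m)\in E$ for each $m\in P$. Put
\[
e(h)=\bigwedge_{m\in P}y_m\wedge\bigwedge_{m\geq h}z_m.
\]
Then $(e(h),h)\in E$ for all $h$, and $e$ preserves binary meets. If $E$ is faithful, $e$ is a $\wedge$-embedding.
\end{lem}

\begin{proof}
The pair $(e(h),h)$ is a nonempty meet of chosen pairs. An element of $P$ is above $h\wedge h'$ exactly when it is above $h$ or above $h'$, so $e$ preserves meets. Faithfulness gives injectivity.
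\qed
\end{proof}

Recovering implication takes more work. Every unary Heyting polynomial $f$ satisfies the replacement law
\begin{equation}
\label{eq:compatible}
x\leftrightarrow y\ \leq\ f(x)\leftrightarrow f(y).
\end{equation}
So, as long as a simulation uses no tests, the degree to which two values agree can only increase. We choose a long word that rules out tests, wait until the degrees of agreement stabilize, and build the embedding from these degrees.

\begin{prop}[Extraction]
\label{prop:extraction}
If every word is simulable over the basis of $\FML^+_L$, then $H$ has a $(\wedge,\to)$-embedding into $L$.
\end{prop}

\begin{proof}
The case $|H|=2$ is trivial, so let $|H|\geq3$. For $a,b\in H$ put
\[
g_{a,b}(h)=
\begin{cases}
(a\to h)\vee b,&\text{if $H$ is a chain},\\
(h\to a)\vee b,&\text{otherwise}.
\end{cases}
\]
These maps have two properties.
\begin{enumerate}[(G1)]
\item If $m\leq n$, then some $g_{a,b}$ takes one of the values $1,n$ on all $h\leq m$, and the other on all $h\nleq m$.
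\item Some $g_{a,b}$ takes at least three values.
\end{enumerate}
For a chain, $g_{j_m,n}$ gives (G1) and the identity $g_{1,0}$ gives (G2). Otherwise $g_{m,n}$ gives (G1). In that case $P$ contains incomparable elements $m_1,m_2$, and $g_{m_1\wedge m_2,0}$ sends $0,m_1,m_2$ to $1,m_2,m_1$. This gives (G2).

\smallskip\noindent\emph{Step 1: tests cannot be used.}
The maps $g_{a,b}$ arise from a word of two letters. Simulate $N=|H|\,|L|$ repetitions of that word and keep every second code. We obtain codes $E_0,\dots,E_N$, with $E_N$ faithful, and maps $f^i_{a,b}:L\to L$ such that
\begin{equation}
\label{eq:step}
(x,h)\in E_i\ \Longrightarrow\ \bigl(f^i_{a,b}(x),g_{a,b}(h)\bigr)\in E_{i+1}.
\end{equation}
If $h\neq h'$, some $m$ is above exactly one of them, so some $g_{a,b}$ separates them by (G1). Hence faithfulness passes from $E_{i+1}$ to $E_i$, and all $E_i$ are faithful.

For fixed $i$, the sequence of connectives composing $f^i_{a,b}$ does not depend on $a,b$. If it contained a test, every $f^i_{a,b}$ would take at most two values. That contradicts (G2), \eqref{eq:step} and the faithfulness of $E_{i+1}$. So all $f^i_{a,b}$ are Heyting polynomials and satisfy~\eqref{eq:compatible}.

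\smallskip\noindent\emph{Step 2: agreement stabilizes.}
Define
\[
A_i(m)=\{r\in L:r\leq y\leftrightarrow z\text{ for some }(y,1),(z,m)\in E_i\}.
\]
This set is nonempty, and it omits $1$ because $E_i$ is faithful. By (G1), \eqref{eq:compatible} and~\eqref{eq:step}, for $(x,h),(x',h')\in E_i$ we have
\begin{equation}
\label{eq:transfer}
h\nleq m,\quad h'\leq m\leq n\quad\Longrightarrow\quad (x\leftrightarrow x')\in A_{i+1}(n).
\end{equation}
In particular, $A_i(m)\subseteq A_{i+1}(n)$ for $m\leq n$. Thus $\sum_m|A_i(m)|$ is nondecreasing in $i$, and it is at most $|P|\,|L|<N$. Fix $i<N$ such that $A_i(m)=A_{i+1}(m)$ for all $m$, and call this set $A(m)$. Then $m\leq n$ implies $A(m)\subseteq A(n)$.

\smallskip\noindent\emph{Step 3: a monotone choice of maximal elements.}
We claim that there is an order-preserving map $d:P\to L$ with $d(m)$ maximal in $A(m)$ for each $m$. If $H$ is a chain, go through $P$ in increasing order, each time choosing a maximal element above the previous one.

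If $H$ is not a chain, we show that $A(m)$ is closed under joins. Its greatest element then serves as $d(m)$. For $l=1,2$ let $r_l\leq y_l\leftrightarrow z_l$, where $(y_l,1),(z_l,m)\in E_i$. Put $y=y_1\wedge y_2$. The pairs $(y,1)$ and $(y\wedge z_l,m)$ lie in $E_i$, and $r_l\leq y\leftrightarrow(y\wedge z_l)$. Put
\[
w=f^i_{m,m}(y),\qquad w_l=f^i_{m,m}(y\wedge z_l).
\]
Then $r_l\leq w\leftrightarrow w_l$ by~\eqref{eq:compatible}. The map $g_{m,m}$ exchanges $1$ and $m$, so $(w,m)$ and $(w_l,1)$ lie in $E_{i+1}$. So do $(w_1\wedge w_2,1)$ and $(w_1\wedge w_2\wedge w,m)$. Now
\[
(w_1\wedge w_2)\leftrightarrow(w_1\wedge w_2\wedge w)=(w_1\wedge w_2)\to w\ \geq\ r_1\vee r_2.
\]
Hence $r_1\vee r_2\in A_{i+1}(m)=A(m)$, as required.

\smallskip\noindent\emph{Step 4: the embedding.}
For each $m$ choose $(y_m,1),(z_m,m)\in E_i$ with $d(m)\leq y_m\leftrightarrow z_m$, and let $e$ be as in Lemma~\ref{lem:section}. Apply~\eqref{eq:transfer} to the pairs $(e(j_m),j_m)$ and $(e(j_m)\wedge z_m,j_m\wedge m)$. This shows that $e(j_m)\to z_m$ belongs to $A(m)$. Since $e(j_m)\leq y_m$, this element is above $d(m)$. By maximality,
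\begin{equation}
\label{eq:d}
d(m)=e(j_m)\to z_m.
\end{equation}
Define
\[
\varepsilon(h)=\bigwedge_{m\geq h}d(m).
\]
Then $\varepsilon$ preserves $1$ and binary meets, and $\varepsilon(m)=d(m)$ because $d$ preserves order. Also $e(h)\leq\varepsilon(h)$, because $z_m\leq d(m)$ by~\eqref{eq:d}. We check that
\begin{equation}
\label{eq:imp}
\varepsilon(h)\to\varepsilon(m)=\varepsilon(h\to m).
\end{equation}
If $h\leq m$, both sides are $1$. If $h\nleq m$, then $j_m\leq h$, so $e(j_m)\leq\varepsilon(h)$. By~\eqref{eq:d},
\[
\varepsilon(h)\to d(m)=\bigl(\varepsilon(h)\wedge e(j_m)\bigr)\to z_m=d(m)=\varepsilon(h\to m).
\]
Taking the meet of~\eqref{eq:imp} over all $m\geq h'$ gives $\varepsilon(h)\to\varepsilon(h')=\varepsilon(h\to h')$.

Finally, $d(m)\neq1$ for all $m$, so $\varepsilon$ sends only $1$ to $1$. Thus $\varepsilon(h)\leq\varepsilon(h')$ implies $h\to h'=1$, and $\varepsilon$ is injective.
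\qed
\end{proof}

\begin{thm}[Embedding criterion]
\label{thm:main}
Let $H$ and $L$ be finite Heyting algebras.
\begin{enumerate}[(i)]
\item If $H$ has a $(\wedge,\to)$-embedding into $L$, then $\FML^+_H$ has translations of linear size in $\FML^+_L$. Otherwise there is an exponential gap from $\FML^c_H$ to $\FML^+_L$.
\item If $H$ has a $\wedge$-embedding into $L$, then $\FML^*_H$ has translations of linear size in $\FML^*_L$. Otherwise there is an exponential gap from $\FML^c_H$ to $\FML^*_L$.
\end{enumerate}
In the positive case of \textup{(i)}, translating $\FML^c_H$ requires only one unary connective beyond those of $\FML^c_L$, and none if the embedding preserves $\vee$.
\end{thm}

\begin{proof}
If there is no exponential gap, every word is simulable by Proposition~\ref{prop:lower}. In (i), Proposition~\ref{prop:extraction} then gives the embedding. In (ii), the empty word provides a faithful code, and Lemma~\ref{lem:section} applies.

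Conversely, let $\varepsilon$ be a $\wedge$-embedding. Changing its value at $1$ to $1$ leaves it a $\wedge$-embedding, so assume $\varepsilon(1)=1$. We translate $\alpha$ to a formula $\alpha'$ with $\val{\alpha'}=\varepsilon\circ\val\alpha$ on classical models. Put
\[
p'=p\vee\varepsilon(0),\qquad (\Box\alpha)'=\Box\alpha',\qquad (T_h\alpha)'=T_{\varepsilon(h)}\alpha'\vee\varepsilon(0).
\]
Replace every other connective $g$ by an operation $g'$ on $L$ with $g'(\varepsilon(h_1),\dots,\varepsilon(h_r))=\varepsilon(g(h_1,\dots,h_r))$. Such an operation exists because $\varepsilon$ is injective. This proves (ii).

In (i), we need $g'$ to be a Heyting polynomial whenever $g$ is. Only $g=\vee$ needs an argument. Put
\[
J(x)=\bigwedge_{c\in H}\bigl((x\to\varepsilon(c))\to\varepsilon(c)\bigr).
\]
Since $\varepsilon$ preserves $\wedge$ and $\to$, we have $(\varepsilon(h)\vee\varepsilon(h'))\to\varepsilon(c)=\varepsilon((h\vee h')\to c)$. Hence
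\[
J(\varepsilon(h)\vee\varepsilon(h'))=\varepsilon\Bigl(\bigwedge_{c\in H}\bigl(((h\vee h')\to c)\to c\bigr)\Bigr)=\varepsilon(h\vee h').
\]
So $\vee$ is translated by $J(x\vee y)$, or by $\vee$ itself if $\varepsilon$ preserves joins.
\qed
\end{proof}

The connective $J$ cannot always be omitted.

\begin{prop}
\label{prop:example}
There are $H$ and $L$, with seven and eight elements, such that $H$ has a $(\wedge,\to)$-embedding into $L$ but there is an exponential gap from $\FML^c_H$ to $\FML^c_L$.
\end{prop}

\begin{proof}
Take the lattices
\[
H:\ 0<a,b<z<c,d<1,\qquad L:\ 0<a,b<z_0<z_1<c,d<1,
\]
whose only incomparable pairs are $\{a,b\}$ and $\{c,d\}$. The set $L\setminus\{z_0\}$ consists of the meets of the meet-irreducibles $a,b,c,d$. It is therefore closed under $\wedge$ and $\to$, and it is isomorphic to $H$.

Call $L_0=[0,z_0]$ and $L_1=[z_1,1]$ the halves of $L$. The maps $x\wedge\ell$ and $\ell\to x$ for $\ell\in L_1$, and $x\vee\ell$ for $\ell\in L_0$, send each half into itself. For the other values of $\ell$ they are constant on a half, as are all maps $x\to\ell$ and all tests. Consequently, a composite of such maps either sends each half into itself or is constant on a half.

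Suppose $E_0\xrightarrow{x\vee u}E_1\xrightarrow{u\to x}E_2$ over the basis of $\FML^c_L$, with $E_2$ faithful and witnessing families $(f_h)$ and $(f'_h)$. Since $x\vee0=x$ and $1\to x=x$, all three codes are faithful. By Lemma~\ref{lem:section}, $E_i$ contains the pairs $(e_i(h),h)$ for a $\wedge$-embedding $e_i$. As $e_i$ preserves order and incomparability, it sends $0,a,b$ into $L_0$ and $c,d,1$ into $L_1$.

The map $h\mapsto h\vee a$ is constant on neither $\{0,a,b\}$ nor $\{c,d,1\}$, and the same holds for $h\mapsto(c\to h)$. So $f_a$ and $f'_c$ are constant on neither half, and both preserve the halves. Thus $y=f'_c(f_a(e_0(b)))$ lies in $L_0$. Since $c\to(b\vee a)=d$, we have $(y,d)\in E_2$. Its meet with $(e_2(c),c)$ is $(y,z)$, which contradicts faithfulness. Proposition~\ref{prop:lower} now gives the gap.
\qed
\end{proof}

\section{The cost of Lindstr\"om maximality}
\label{sec:cost}

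We recall the setting of~\cite{das}. An \emph{abstract extension} of $\FML_L$ is a logic on $L$-valued models that contains $\FML_L$ and is closed under its connectives and $\Box$. Each formula has a finite signature, and its values are invariant under isomorphisms and reducts. Call the extension \emph{admissible} if it has these three properties:
\begin{enumerate}[(i)]
\item compactness for satisfiability at value $1$;
\item the Tarski Union Property, that is, the union of a countable elementary chain extends each member elementarily;
\item strong bisimulation invariance, that is, bisimilar points give each formula the same value.
\end{enumerate}
Two formulas are \emph{$1$-equivalent} if they have value $1$ at the same points of all $L$-valued models.

Das shows that $\FML_L$ is admissible, and that every formula of an admissible extension is $1$-equivalent to an $\FML_L$-formula~\cite[Propositions 1--3, Theorem 1]{das}. Conversely, an abstract extension whose formulas all have such equivalents inherits (i)--(iii) from $\FML_L$. For (iii), apply the hypothesis to the formulas $T_\ell\varphi$.

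Define $\FML_L[H]$ by adding to $\FML_L$ an atom $[\alpha]$, counted with size $|\alpha|$, for each $\alpha\in\FML^c_H$. Given an $L$-valued model $M$, let $M^\flat$ be the classical model in which $p$ takes the value that $T_1p$ has in $M$. The atom $[\alpha]$ has value $1$ where $\alpha$ has value $1$ in $M^\flat$, and value $0$ elsewhere.

\begin{thm}[Cost of maximality]
\label{thm:cost}
Let $L$ be a finite Heyting algebra.
\begin{enumerate}[(i)]
\item The extension $\FML^c_L$ is admissible. If $|L|\geq3$, the worst-case size of a shortest $1$-equivalent in $\FML_L$ of its formulas of size at most $n$ is $2^{\Theta(n)}$.
\item For every finite Heyting algebra $H$, the extension $\FML_L[H]$ is admissible. For a basis $F$ on $L$, its formulas have $1$-equivalents of polynomial size in $\ML(F)$ if $\FML^c_H\preceq\ML(F)$. Otherwise the worst-case size is $2^{\Theta(n)}$.
\item If $|H|>|L|$, there are formulas of $\FML_L[H]$ of size $O(n)$ all of whose $1$-equivalents in $\FML^*_L$, and hence in $\FML_L$, contain at least $2^n$ boxes.
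\end{enumerate}
\end{thm}

\begin{proof}
(i) Admissibility and the upper bound follow from Proposition~\ref{prop:classical}(i). If $|L|\geq3$, then $L$ has no $\wedge$-embedding into the two-element algebra. Theorem~\ref{thm:main}(ii) gives an exponential gap from $\FML^c_L$ to $\ML$. By Proposition~\ref{prop:classical}(iii), a $1$-equivalent in $\FML_L$ yields a translation in $\ML$ with no more boxes.

(ii) If $\psi(p_1,\dots,p_r)$ is a formula over $L$ that translates $\alpha$, then $[\alpha]$ has the same values as $T_1\psi(T_1p_1,\dots,T_1p_r)$ in all $L$-valued models. This gives the polynomial bound. With Proposition~\ref{prop:classical}(ii), it also gives admissibility and the exponential upper bound. Conversely, $M^\flat=M$ for classical $M$, so every $1$-equivalent of $[\alpha]$ translates $\alpha$. Theorem~\ref{thm:dichotomy} gives the lower bound.

(iii) Use the formulas $[\alpha_n]$, with $\alpha_n$ from Theorem~\ref{thm:main}(ii).
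\qed
\end{proof}

On classical models, all the logics $\FML^c_L$ define the same properties. The next corollaries show how much of the algebra is nevertheless visible in formula size.

\begin{cor}[Rigidity]
\label{cor:rigid}
We have $\FML^c_H\preceq\FML^c_L$ and $\FML^c_L\preceq\FML^c_H$ if and only if $H\cong L$. Every finite partial order embeds into the order $\preceq$ on these logics.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, polynomial translations in both directions give $\wedge$-embeddings in both directions. These are bijective, so they are order isomorphisms and hence isomorphisms of Heyting algebras. The converse is clear.

For the second claim, note the following. If an algebra has a greatest element $s$ below $1$, then a $(\wedge,\to)$-homomorphism $\varepsilon$ on it with $\varepsilon(s)\neq1$ is injective. Indeed, $h\nleq h'$ implies $h\to h'\leq s$, and so $\varepsilon(h)\nleq\varepsilon(h')$.

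For $1\leq i\leq k$, let $H_i$ be the ordinal sum of an $i$-element chain, the four-element Boolean algebra and a $(k+1-i)$-element chain. These algebras have equal size, are pairwise non-isomorphic, and have a greatest element below $1$. For nonempty $I\subseteq\{1,\dots,k\}$ put $H_I=\prod_{i\in I}H_i$. If $I\subseteq I'$, padding with $1$ embeds $H_I$ into $H_{I'}$ and preserves $\wedge,\vee,\to$. Conversely, suppose that $H_I$ has a $(\wedge,\to)$-embedding into $H_{I'}$, and let $i\in I$. Then $H_i$ embeds as well, and by the observation some projection is injective on it. This forces $i\in I'$.

By Theorem~\ref{thm:main}, $\FML^c_{H_I}\preceq\FML^c_{H_{I'}}$ holds exactly when $I\subseteq I'$. Every finite partial order is isomorphic to the inclusion order on its principal downsets.
\qed
\end{proof}

\begin{cor}[Non-linear algebras]
\label{cor:chains}
If $H$ is not a chain and $L$ is any finite chain, there is an exponential gap from $\FML^c_H$ to $\FML^*_L$. If $H$ is not Boolean and $L$ is any finite Boolean algebra, there is an exponential gap from $\FML^c_H$ to $\FML^+_L$.
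\end{cor}

\begin{proof}
A $\wedge$-embedding preserves incomparability, and a $(\wedge,\to)$-embedding preserves a failure of Peirce's law. Apply Theorem~\ref{thm:main}.
\qed
\end{proof}

The first statement covers modal logic over every finite MTL-chain on crisp frames, as in~\cite{bo}. A join modality $\Diamond$ is covered too, since it equals ${\sim}\Box{\sim}$ for the order-reversing involution $\sim$ of the chain.

Embeddings for $\wedge$ and $\to$ are the algebraic counterpart of subframe formulas~\cite{bg,cz}. The standard Jankov-style diagram argument from that theory turns our criterion into a purely propositional one.

\begin{cor}[Implicative fragments]
Suppose that $H$ has a greatest element below $1$. Then $\FML^+_H\preceq\FML^+_L$ if and only if every propositional $(\wedge,\to)$-formula valid in $L$ is valid in $H$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}(i), the left side says that a $(\wedge,\to)$-embedding exists. Such an embedding transfers validity from $L$ to $H$. Conversely, let $s$ be the greatest element below $1$, and let $\Delta$ be the conjunction of all formulas $p_{h\wedge h'}\leftrightarrow(p_h\wedge p_{h'})$ and $p_{h\to h'}\leftrightarrow(p_h\to p_{h'})$. The formula $\Delta\to p_s$ fails in $H$, so it fails in $L$ under some valuation $v$. The map $h\mapsto v(\Delta\to p_h)$ preserves $\wedge$ and $\to$ and does not send $s$ to $1$. It is injective by the observation in the proof of Corollary~\ref{cor:rigid}.
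\qed
\end{proof}

\section{Conclusion and future work}
\label{sec:conclusion}

Das's maximality theorem cannot be strengthened to give translations of subexponential size over any nontrivial finite Heyting algebra, whatever connectives are added to the base logic. For the extensions $\FML_L[H]$ we have determined the cost. It is polynomial or exponential for every basis, and for $\FML^+_L$ the dividing line is the existence of an embedding of implicative semilattices.

The lower bounds concern formulas as trees. They disappear if subformulas may be shared, since the translation of Proposition~\ref{prop:classical} has only linearly many distinct subformulas.

Two questions remain. For the target $\FML^c_L$ itself, Theorem~\ref{thm:dichotomy} decides the cost, but we have no order-theoretic description of the boundary. An embedding for $\wedge,\vee,\to$ is sufficient, and an embedding for $\wedge,\to$ is necessary but, by Proposition~\ref{prop:example}, not sufficient. Also, the models of Section~\ref{sec:lower} are not transitive. We do not know whether succinctness still determines the algebra over transitive frames.

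\end{document}
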